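# Adversarial Linear and Convex Bandits with Two Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker can often inspect two options before committing to one. Such probing is known to remove the usual $\sqrt T$ regret when the whole loss function is revealed afterwards, and in stochastic bandits with independent arms. Bhaskara et al. (2023) left the adversarial bandit case open. This paper resolves it for linear and for convex losses. In each round the learner names two actions, sees their two losses and nothing else, and pays the smaller one. For linear losses on any compact subset of $\mathbb R^d$, we give an algorithm with regret at most $32d^2\log T+1$, and we prove a lower bound of order $d^2$. For bounded convex losses, with no Lipschitz, smoothness or curvature condition, we give an algorithm with regret $O(d^3\log^6(dT))$. Earlier guarantees for both problems grow as $\sqrt T$. Seeing both losses is essential: if only the winner and its loss are reported, the minimax regret is of order $\sqrt T$ for every fixed number of probes.

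## 1 Introduction

Adversarial bandits model repeated decisions in which the learner sees only the loss of the action it takes, and no statistical law governs the losses. Linear losses cover routing, ranking and other combinatorial tasks, and convex losses cover the tuning of continuous parameters. In both cases the minimax regret over $T$ rounds grows as $\sqrt T$. More feedback does not change this rate, which persists under full information.

Many systems can do a little more than observe. A router can test two paths and send its packet along the faster one, and a scheduler can poll two servers and use the less loaded one. Bhaskara et al. (2023) formalized this ability as *probing*. The learner names a few actions, incurs the smallest of their losses, and is compared with the best fixed action. They showed that two probes give regret independent of $T$ in online linear and convex optimization, provided that the entire loss function is revealed after each round. Their bandit results require finitely many arms and losses that are i.i.d. over time. They asked whether the stochastic assumption can be dropped.

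Our goal is to answer this question for linear and convex losses. Taking the better of two random actions saves an amount proportional to the dispersion of the loss under the learner's distribution. With full information, this saving covers the variance term in the regret. With bandit feedback, a function on $\mathbb R^d$ must be estimated from two numbers, and the usual estimators remain noisy even when the dispersion is zero. We construct estimators whose variance is bounded by a multiple of the dispersion. One probe serves as an *anchor*, and only the *contrast* between the losses of the two probes is used for learning.

### 1.1 Our contributions

- *Linear losses:* Algorithm 1, called Lin-2P, has regret at most $32d^2\log T+1$ on every compact action set, convex or not (Theorem 4.3). Theorem 4.4 gives a lower bound of order $\min\{T,d^2\}$. The minimax regret is therefore determined up to a factor $\log T$.
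- *Convex losses:* Algorithm 2, called Cvx-2P, has regret $O(d^3\log^6(dT))$ for arbitrary convex losses with values in $[0,1]$ (Theorem 4.7). A gap of one factor $d$, besides logarithms, remains between this bound and our lower bound. The algorithm is not computationally efficient.
- *The role of the feedback:* With $n$ arms and both losses observed, the regret is at most $8n\log n$ for every horizon (Proposition 4.8). If only the winner and its loss are observed, the regret with $k$ probes is at least $\sqrt{nT}/(250k)$ (Theorem 4.9). The open question thus has opposite answers in the two feedback models of Bhaskara et al. (2023).

To our knowledge, these are the first $o(\sqrt T)$ bounds for adversarial linear or convex losses that use a number of function values per round independent of the dimension.

### 1.2 Related works

For stochastic bandits with $n$ independent arms, Bhaskara et al. (2023) obtain regret $O(n^2\log T)$ with two probes when only the winner is observed, and $O(n^2)$ with three probes when all probed values are observed. Their bound for correlated arms grows as $T^{1/3}$. Orton and Falck (2022) study the best of $k$ arms against an adversary and obtain bounds of order $T^{1/(k+1)}$. Russo et al. (2024) allow a limited number of queries for the best expert. Di Gregorio et al. (2026) study a limited number of noisy pairwise probes in online convex optimization with full feedback.

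The closest argument to ours for finitely many actions is that of Saad and Blanchard (2023). They obtain constant regret for exp-concave losses by averaging two experts and using the gain from averaging to cancel the variance of centered loss estimates. The same gain underlies the two-point aggregates of Audibert (2007) and Gaïffas and Lecué (2011). Proposition 4.8 is a short adaptation of this argument, included for completeness. Applied to a discretization of a $d$-dimensional action set, the argument gives a bound exponential in $d$.

With one evaluation per round, the minimax regret for linear losses is $d\sqrt T$ up to logarithms (Dani et al., 2007; Bubeck et al., 2012). For convex losses it is $\mathrm{poly}(d)\sqrt T$ up to logarithms (Bubeck et al., 2017; Lattimore, 2020). Agarwal et al. (2010) and Shamir (2017) use two evaluations per round to estimate a gradient, and their bounds for general convex losses also grow as $\sqrt T$.

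Several of our tools come from this literature. The analysis of continuous exponential weights through log-concavity follows Ito et al. (2020). Running exponential weights on a surrogate that lies below a convex loss is the idea of Bubeck et al. (2017), and Gaussian surrogates were developed by Lattimore and György (2023) and Fokkema et al. (2024). Lemma 4.5 is a version of the outlier removal theorem of Dunagan and Vempala (2004). Theorem 4.4 uses a multi-task action set, as in Cohen et al. (2017), with an information bound in the spirit of Shamir (2014).

### 1.3 Paper organization

Section 2 defines the model. Section 3 presents the two algorithms, and Section 4 states their guarantees and the lower bounds. Section 5 concludes. The proofs are in the Supplementary Material, which follows the references.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $\|x\|_S^2=x^\top Sx$, and $[n]=\{1,\dots,n\}$. The total mass of a measure $\nu$ is $|\nu|$, and $q(f)=\int f\,dq$. Expectation given the history before round $t$ is denoted by $E_t$. The letters $c,C,C_0$ denote positive universal constants. We assume $T\ge2$. Choices that are not unique are made by a fixed measurable rule.

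### 2.2 Probing model and regret

An adversary fixes losses $f_1,\dots,f_T:\mathcal X\to[0,1]$ in advance. In round $t$ the learner simultaneously chooses $A_t,B_t\in\mathcal X$ and incurs the smaller of their losses. Its regret is

$$
R_T=E\sum_{t=1}^T\min\{f_t(A_t),f_t(B_t)\}-\inf_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).
$$

Under *value feedback*, the learner observes $f_t(A_t)$ and $f_t(B_t)$. Under *winner feedback*, it observes only the better action and the loss of that action. These are the AllProbe and BestProbe bandit models of Bhaskara et al. (2023). Value feedback is assumed everywhere except in Theorem 4.9.

### 2.3 Anchor and dispersion

Let $A,A'$ be independent draws from a distribution $q$. The *dispersion* of $f$ under $q$ is

$$
G_q(f)=E|f(A)-f(A')|.
$$

Both algorithms draw the anchor $A_t$ from a distribution $q_t$ and toss an independent fair coin $\omega_t\in\{0,1\}$. If $\omega_t=0$, then $B_t$ is a second independent draw from $q_t$. If $\omega_t=1$, then $B_t$ is used for exploration.

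Write $G_t=G_{q_t}(f_t)$. Using $\min\{a,b\}=(a+b)/2-|a-b|/2$ when $\omega_t=0$ and $\min\{a,b\}\le a$ when $\omega_t=1$, we obtain

$$
E_t\min\{f_t(A_t),f_t(B_t)\}\le q_t(f_t)-G_t/4. \tag{1}
$$

This holds however poor the exploratory action is. It remains to learn from the contrast $f_t(B_t)-f_t(A_t)$ with variance proportional to $G_t$.

## 3 Two-Probe Algorithms for Adversarial Bandits

This section gives one algorithm for linear losses and one for convex losses.

### 3.1 Leverage sampling for linear losses

Let $\mathcal X\subset\mathbb R^d$ be compact and let $K$ be its convex hull. After passing to the affine hull, we may assume that $K$ has nonempty interior. The algorithm keeps a log-concave density $p_t$ on $K$, with mean $m_t$ and covariance $\Sigma_t\succ0$.

Since only points of $\mathcal X$ can be probed, we need a finitely supported distribution $q_t$ on $\mathcal X$ with

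$$
\text{mean } m_t\quad\text{and covariance}\quad S_t\succeq\Sigma_t. \tag{2}
$$

Such a distribution exists. The first two moments of $p_t$ lie in the convex hull of the compact set $\{(x,xx^\top):x\in K\}$, so a finitely supported law on $K$ matches them. Now replace each atom by a finitely supported law on $\mathcal X$ having that atom as its mean. This preserves the mean and can only increase the covariance.

The *leverage* of an action is $\lambda_t(x)=\|x-m_t\|^2_{S_t^{-1}}$, and $q_t(\lambda_t)=d$. The exploratory probe is sampled in proportion to $q_t(x)\lambda_t(x)$. We estimate the loss vector by

$$
\widehat\theta_t=2d\,\omega_t\,\frac{f_t(B_t)-f_t(A_t)}{\lambda_t(A_t)+\lambda_t(B_t)}\,S_t^{-1}(B_t-A_t). \tag{3}
$$

The symmetric denominator keeps this estimator both unbiased and bounded, although only one of the two probes is sampled by leverage.

**Algorithm 1: Lin-2P**

**Input:** action set $\mathcal X$ and $\eta=1/(32d)$. For $t=1,\dots,T$:

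1. *Weighting step.* Set $p_t(x)\propto\exp(-\eta\sum_{s<t}\langle\widehat\theta_s,x\rangle)$ on $K$, and choose $q_t$ satisfying (2).
2. *Probing step.* Draw $A_t\sim q_t$ and $\omega_t$. Independently of $A_t$, draw $B_t$ from $q_t$ if $\omega_t=0$, and from the distribution $q_t(x)\lambda_t(x)/d$ if $\omega_t=1$.
3. *Contrast step.* Compute $\widehat\theta_t$ by (3).

### 3.2 Layered tangent planes for convex losses

Let $\mathcal X$ be a convex body. By John's theorem and affine invariance, we may assume $\mathbb B\subset\mathcal X\subset d\,\mathbb B$. Let $U$ be a maximal $(2T)^{-1}$-separated subset of $(1-1/T)\mathcal X$, and let $V=\{\pm e_i/(2T):i\in[d]\}$. Then $|U|\le(1+4dT)^d$ and $U+V\subset\mathcal X$.

The algorithm runs exponential weights on $U$. The point $u$ stands for the loss

$$
f^V(u)=\frac1{|V|}\sum_{v\in V}f(u+v).
$$

The small perturbation by $V$ keeps all covariances nonsingular. For a sufficiently large universal constant $C_0$, set

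$$
\kappa=d\log_2(1+4d^3T^2),\quad \rho=2\sqrt{\kappa+d},\quad \beta=C_0\rho^2\log(\rho T),\quad J=\lceil\log_2T\rceil,\quad \eta=\frac1{64J\beta^2}. \tag{4}
$$

**Layers.** The weights on $U$ can be very irregular, so we split them into layers without outliers. For a nonzero measure $\nu$ on $U$, let $Z_\nu=u+v$, where $u\sim\nu/|\nu|$ and $v$ is independent and uniform on $V$. Let $m_\nu$ and $S_\nu$ be the mean and covariance of $Z_\nu$.

Given a distribution $p$ on $U$, start from $r_1=p$. For $j=1,\dots,J$, define

$$
\nu_j\in\operatorname*{argmax}_{0\le\nu\le r_j,\ \nu\ne0}\big\{\kappa\log|\nu|-\log\det S_\nu\big\},\qquad r_{j+1}=r_j-\nu_j, \tag{5}
$$

with $\nu_j=0$ if $r_j=0$. Put $\nu_0=r_{J+1}$, so that $p=\nu_0+\nu_1+\dots+\nu_J$.

**Tangent planes.** Fix a nonzero layer $j\ge1$ and let $\phi_j(x)=S_{\nu_j}^{-1/2}(x-m_{\nu_j})$. The vector $Z=\phi_j(Z_{\nu_j})$ has mean zero and identity covariance. Hence, for every $x\in\mathbb R^d$,

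$$
E\big[1+\langle Z,x\rangle\big]=1,\qquad E\big[(1+\langle Z,x\rangle)(Z-x)\big]=0. \tag{6}
$$

Let $X\sim N(0,I/\beta)$. For a convex function $F$, consider the surrogate

$$
z\mapsto E\big[(1+\langle z,X\rangle)\{F(X)+\langle\nabla F(X),z-X\rangle\}\big].
$$

Outside a rare event the weight $1+\langle z,X\rangle$ is positive. The surrogate is thus essentially an average of tangent planes, which lies below $F(z)$. By (6), its mean over $z=Z$ is exactly $EF(X)$. Gaussian integration by parts rewrites the surrogate as $E[F(X)W(X,z)]$, where

$$
W(x,z)=(1+\langle z,x\rangle)\big(1+d+\beta\langle x,z-x\rangle\big)-\langle z,z-x\rangle. \tag{7}
$$

It can therefore be estimated from function values.

**Truncation.** The probes must stay in $\mathcal X$. By Carathéodory's theorem, the support of $Z$ has a subset $\mathcal S_j$ of at most $(d+1)(d+2)/2\le3d^2$ points that carries a law with mean zero and identity covariance. Let

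$$
P_j=\{x:|\langle z,x\rangle|\le1/2\ \text{ for all } z\in\mathcal S_j\},
$$

and let $q^{(j)}$ be the law of $\phi_j^{-1}(X)$ given $X\in P_j$. Write $\overline W(x,z)=W(x,z)\mathbf 1\{|\langle z,x\rangle|\le1/2\}$. For $u$ in the support of $\nu_j$, define

$$
W_j(y,u)=\frac{P(X\in P_j)}{|V|}\sum_{v\in V}\overline W\big(\phi_j(y),\phi_j(u+v)\big). \tag{8}
$$

For all other $u$, put $W_j(y,u)=0$. If $\nu_j=0$, put $W_j=0$ and $q^{(j)}=q^{(1)}$.

**Algorithm 2: Cvx-2P**

**Input:** convex body $\mathcal X$, horizon $T$, and the parameters (4). For $t=1,\dots,T$:

1. *Weighting step.* Set $p_t(u)\propto\exp(-\eta\sum_{s<t}\widehat\ell_s(u))$ on $U$.
2. *Layering step.* Apply (5) and (8) to $p=p_t$. Set $q_t=|\nu_0|q^{(1)}+\sum_{j=1}^J|\nu_j|q^{(j)}$.
3. *Probing step.* Independently draw $A_t\sim q_t$, the coin $\omega_t$, and $j_t$ uniform on $[J]$. Independently of $A_t$, draw $B_t$ from $q_t$ if $\omega_t=0$, and from $q^{(j_t)}$ if $\omega_t=1$.
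4. *Contrast step.* For each $u\in U$, set

$$
\widehat\ell_t(u)=2J\omega_t\,\frac{\nu_{j_t}(u)}{p_t(u)}\,W_{j_t}(B_t,u)\big(f_t(B_t)-f_t(A_t)\big)-\frac{\nu_0(u)}{p_t(u)}. \tag{9}
$$

**Remark 1.** All layers are explored equally often, however small their mass or large their loss. This is possible because of (1). As a result, (9) is bounded on all of $U$, and the focus regions and restarts of Bubeck et al. (2017) are not needed.

## 4 Theoretical Guarantees

We consider two classes of losses.

**Assumption 4.1.** The set $\mathcal X\subset\mathbb R^d$ is compact, and each $f_t(x)=c_t+\langle\theta_t,x\rangle$ takes values in $[0,1]$ on $\mathcal X$.

**Assumption 4.2.** The set $\mathcal X\subset\mathbb R^d$ is a convex body, and each $f_t:\mathcal X\to[0,1]$ is convex.

Assumption 4.1 includes sets of paths, matchings and spanning trees. On such sets the learner cannot place two probes close together to measure a derivative. Assumption 4.2 allows kinks and unbounded slopes.

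### 4.1 Nearly optimal regret for Lin-2P

**Theorem 4.3 (Upper bound of Lin-2P).** *Under Assumption 4.1, Algorithm 1 satisfies*

$$
R_T\le32\,d^2\log T+1.
$$

The proof is in Section S1. A factor $d\log T$ measures the size of the action set, and the other factor $d$ is the ratio between the variance of (3) and the dispersion. The learning rate does not depend on $T$, so the horizon need not be known. The next theorem shows that both factors of $d$ are necessary.

**Theorem 4.4 (Minimax lower bound).** *Let $d\ge8$.*

*(i) There is a finite set $\mathcal X\subset\mathbb R^d$ on which every algorithm has $R_T\ge c\min\{T,d^2\}$ for some losses satisfying Assumption 4.1.*

*(ii) There is a convex body $\mathcal X\subset\mathbb R^d$ on which every algorithm has $R_T\ge c\min\{T,d^2/\log d\}$ for some losses satisfying both Assumptions 4.1 and 4.2.*

The proof is in Section S2. Up to logarithms, a second probe thus changes the minimax regret of linear bandits from $d\sqrt T$ to $d^2$ when $T\ge d^2$.

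### 4.2 Polylogarithmic regret for Cvx-2P

The analysis rests on two lemmas, proved in Section S3. Both hold for an arbitrary distribution $p$ on $U$.

**Lemma 4.5 (Layers have no outliers).** *The maximum in (5) is attained whenever $r_j\ne0$, and $|\nu_0|\le1/T$. For every nonzero layer $j\ge1$, every $u$ in its support and every $v\in V$, we have $\|\phi_j(u+v)\|\le\rho$.*

**Lemma 4.6 (Accuracy of the surrogate).** *Let $j\ge1$ be a nonzero layer. Then $q^{(j)}$ is supported in $\mathcal X$, and $|W_j(y,u)|\le2\beta$ for $y$ in its support. For a convex $f:\mathcal X\to[0,1]$ and $a\in[0,1]$, let*

$$
s_j(u)=E_{Y\sim q^{(j)}}\big[W_j(Y,u)(f(Y)-a)\big].
$$

*Then*

$$
s_j(u)\le f^V(u)-a+\frac1T\qquad\text{for all } u \text{ in the support of }\nu_j, \tag{10}
$$

$$
\frac1{|\nu_j|}\sum_{u}\nu_j(u)s_j(u)\ge q^{(j)}(f)-a-\frac1T. \tag{11}
$$

Up to $1/T$, the surrogate therefore never overstates the loss of a comparator, and its average never understates the loss of the distribution played.

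**Theorem 4.7 (Upper bound of Cvx-2P).** *Under Assumption 4.2, Algorithm 2 satisfies*

$$
R_T\le64J\beta^2d\log(1+4dT)+6\le C\,d^3\log^6(dT).
$$

The proof is in Section S4. Together with Theorem 4.4(ii), this places the minimax regret for convex losses between $d^2$ and $d^3$, up to logarithms, when $T\ge d^2$.

### 4.3 Finitely many arms and the role of the feedback

Let $\mathcal X=[n]$. In this case the dependence on the horizon disappears under value feedback.

**Proposition 4.8 (Value feedback).** *There is a two-probe algorithm with $R_T\le8n\log n$ for all $T$ and all losses in $[0,1]^n$.*

For the last result the learner may probe $k$ arms per round. It pays the smallest of their losses, and observes only that loss and the arm attaining it.

**Theorem 4.9 (Lower bound under winner feedback).** *Let $k\ge2$ and $T\ge n\ge3k/2$. Every $k$-probe algorithm with winner feedback has*

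$$
R_T\ge\frac{\sqrt{nT}}{250\,k}
$$

*for some sequence of losses in $[0,1]^n$ without ties.*

The proofs are in Sections S4 and S5. One probe already gives regret $O(\sqrt{nT})$ (Audibert and Bubeck, 2009), so a fixed number of probes gains only a constant factor under winner feedback. The hard losses are i.i.d. over time. Independence across arms is therefore essential to the $O(n^2\log T)$ bound of Bhaskara et al. (2023).

## 5 Conclusion

Two function values per round suffice for polylogarithmic regret against adversarial linear and convex losses, when the learner pays the smaller value. For linear losses the minimax regret is $d^2$ up to one logarithm. The improvement depends on observing the contrast between the probes, and it is lost when only the winner is reported.

Three questions remain open. We do not know whether the factor $\log T$ in Theorem 4.3 can be removed. The correct power of $d$ for convex losses lies between two and three. Finally, Algorithm 2 stores a number of weights exponential in $d$, and a polynomial-time version would be valuable.

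## References

Agarwal, A., Dekel, O., and Xiao, L. (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *Conference on Learning Theory*.

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems 20*.

Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Bhaskara, A., Gollapudi, S., Im, S., Kollias, K., and Munagala, K. (2023). Online learning and bandits with queried hints. *Innovations in Theoretical Computer Science*.

Bubeck, S., Cesa-Bianchi, N., and Kakade, S. M. (2012). Towards minimax policies for online linear optimization with bandit feedback. *Conference on Learning Theory*.

Bubeck, S., Lee, Y. T., and Eldan, R. (2017). Kernel-based methods for bandit convex optimization. *Symposium on Theory of Computing*.

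Cohen, A., Hazan, T., and Koren, T. (2017). Tight bounds for bandit combinatorial optimization. *Conference on Learning Theory*.

Dani, V., Hayes, T. P., and Kakade, S. M. (2007). The price of bandit information for online optimization. *Advances in Neural Information Processing Systems 20*.

Di Greg, S., Gupta, A., Leonardi, S., and Russo, M. (2026), cited as Di Gregorio et al. Online convex optimization with sublinear noisy probes. *arXiv:2606.14640*.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, **68**:335–373.

Fokkema, H., van der Hoeven, D., Lattimore, T., and Mayo, J. J. (2024). Online Newton method for bandit convex optimisation. *Conference on Learning Theory*.

Gaïffas, S. and Lecué, G. (2011). Hyper-sparse optimal aggregation. *Journal of Machine Learning Research*, **12**:1813–1833.

Ito, S., Hirahara, S., Soma, T., and Yoshida, Y. (2020). Tight first- and second-order regret bounds for adversarial linear bandits. *Advances in Neural Information Processing Systems 33*.

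Lattimore, T. (2020). Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, **2**:311–334.

Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *Conference on Learning Theory*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, **30**:307–358.

Orton, T. and Falck, D. (2022). Trading off resource budgets for improved regret bounds. *Advances in Neural Information Processing Systems 35*.

Russo, M., Celli, A., Colini-Baldeschi, R., Fusco, F., Haimovich, D., Karamshuk, D., Leonardi, S., and Tax, N. (2024). Online learning with sublinear best-action queries. *Advances in Neural Information Processing Systems 37*.

Saad, E. M. and Blanchard, G. (2023). Constant regret for sequence prediction with limited advice. *Algorithmic Learning Theory*; arXiv:2210.02256.

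Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. *Advances in Neural Information Processing Systems 27*.

Shamir, O. (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, **18**(52):1–11.

## Supplementary Material

### S1 Proof of Theorem 4.3

**Step 1: the estimator.** Fix a round and drop its index. Let $A,A'$ be independent draws from $q$. Put $z=A'-A$ and $w=\lambda(A')/(\lambda(A)+\lambda(A'))$. When the denominator vanishes we have $z=0$, and we set $w=1/2$.

Exchanging $A$ and $A'$ sends $w$ to $1-w$ and leaves $zz^\top$ unchanged. Hence

$$
E[w\,zz^\top]=\tfrac12E[zz^\top]=S.
$$

The event $\omega=1$ has probability $1/2$, and on it the pair $(A,B)$ has density $\lambda(B)/d$ with respect to $q\otimes q$. Therefore

$$
E_t\widehat\theta=S^{-1}E[w\,zz^\top]\theta=\theta.
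$$

The inequalities $\|z\|^2_{S^{-1}}\le2(\lambda(A)+\lambda(A'))$ and $|\langle\theta,z\rangle|\le1$ give

$$
E_t\|\widehat\theta\|_S^2
=2d\,E\Big[\frac{w\,\|z\|^2_{S^{-1}}\langle\theta,z\rangle^2}{\lambda(A)+\lambda(A')}\Big]
\le4d\,E[w\langle\theta,z\rangle^2]
=2d\,E\langle\theta,z\rangle^2\le2d\,G_t. \tag{12}
$$

Finally, $|\langle\theta,z\rangle|\le\|\theta\|_S\|z\|_{S^{-1}}$ and $\|\theta\|_S^2=\mathrm{Var}_q(f)\le1/4$. Thus $\|\widehat\theta\|_S\le4d\|\theta\|_S\le2d$ always.

**Step 2: an exponential moment.** A real log-concave variable $\xi$ with $E\xi^2\le1$ satisfies $P(|\xi|>x)\le e^{1-x}$ for all $x\ge0$ (Lovász and Vempala, 2007, Lemma 5.7). Hence $E|\xi|^k\le e\,k!$. By scaling, a centered log-concave variable with standard deviation $\sigma\le1/4$ satisfies

$$
Ee^{\xi}\le1+e\sum_{k\ge2}\sigma^k\le e^{4\sigma^2}. \tag{13}
$$

**Step 3: the regret.** Let $\Psi_t=\int_K\exp(-\eta\sum_{s\le t}\langle\widehat\theta_s,x\rangle)\,dx$. For fixed $\widehat\theta_t$ and $x\sim p_t$, the variable $-\eta\langle\widehat\theta_t,x-m_t\rangle$ is centered and log-concave. By (2), its standard deviation is at most $\eta\|\widehat\theta_t\|_{S_t}\le1/16$. So (13) gives

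$$
\log(\Psi_t/\Psi_{t-1})\le-\eta\langle\widehat\theta_t,m_t\rangle+4\eta^2\|\widehat\theta_t\|_{S_t}^2.
$$

Fix $x\in\mathcal X$, and let $\bar x$ be the centroid of $(1-1/T)x+K/T$. This subset of $K$ has relative volume $T^{-d}$. Restricting the integral to it and applying Jensen's inequality,

$$
\log(\Psi_T/\Psi_0)\ge-d\log T-\eta\sum_t\langle\widehat\theta_t,\bar x\rangle.
$$

Combine the last two displays and take expectations. By Step 1 and $\eta=1/(32d)$,

$$
E\sum_t\big(f_t(m_t)-f_t(\bar x)\big)\le32d^2\log T+\frac14E\sum_tG_t.
$$

Now $f_t(m_t)=q_t(f_t)$ and $f_t(\bar x)\le f_t(x)+1/T$. Adding (1) cancels the dispersion terms and proves the theorem. ∎

### S2 Proof of Theorem 4.4

**Step 1: the instances.** Let $M=\lfloor d/8\rfloor$, and let $K_0$ be the product of $M$ simplices,

$$
K_0=\Big\{x\in[0,1]^{M\times8}:\sum_{l=1}^8x_{i,l}=1\ \text{ for all } i\in[M]\Big\}.
$$

For (i), take $\mathcal X$ to be its vertex set. For (ii), take $K_0$ itself. To obtain a body in $\mathbb R^d$, identify its affine hull with $\mathbb R^{7M}$ and multiply by a cube on which no loss depends.

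Draw $s$ uniformly from $[8]^M$, and let $x^s$ be the corresponding vertex. Independently in each round, draw $I$ uniformly from $[M]$. Given $I=i$, let $L=s_i$ with probability $1/2$, and otherwise let $L$ be uniform on $[8]$. Define a reward and a loss by

$$
r(x)=\alpha\,x_{I,L}+\langle\zeta,x\rangle+b,\qquad f(x)=\frac{5/2-r(x)}3.
$$

In case (i), set $\alpha=1$, $\zeta=0$ and $b=0$. In case (ii), these variables are independent: $\alpha$ is uniform on $[1/2,1]$, $b$ is uniform on $[0,1]$, and the coordinates of $\zeta$ are independent and uniform on $[-h,h]$, where $h=1/(16M)$. In both cases $|\langle\zeta,x\rangle|\le1/16$, and $f$ is affine with values in $[0,1]$.

For a fixed pair of probes, let $g_{i,l}$ be the density of the observation given $(I,L)=(i,l)$, with respect to a common dominating measure. Put $g^*=\max_{i,l}g_{i,l}$.

**Step 2: an envelope bound.** We claim that $\int g^*\le\Lambda$ for every pair of probes, where

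$$
\Lambda=4\ \text{ in case (i)},\qquad\Lambda=6+24\log(16M)\ \text{ in case (ii)}.
$$

In case (i), there are at most four possible observations, which proves the claim.

In case (ii), let the probes be $x,x'$. Given all variables except $b$, the value $r(x)$ has density at most one and lies in a fixed interval of length three. This proves the claim if $x=x'$. Otherwise put $w=(x-x')/\|x-x'\|_\infty$. Given $(I,L)=(i,l)$, the observation is equivalent to the pair $(r(x),D)$, where

$$
D=\alpha w_{i,l}+\langle\zeta,w\rangle.
$$

Since $D$ does not involve $b$, it suffices to bound all the densities of $D$ by one function with integral $\Lambda/3$.

Choose a coordinate of $w$ with absolute value one. This splits $\langle\zeta,w\rangle$ as $\xi+\xi'$, where $\xi$ is uniform on $[-h,h]$ and $\xi'$ is independent, with a law not depending on $(i,l)$. For every $|a|\le1$, the density of $\alpha a+\xi$ at $y$ is at most

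$$
\frac1{2h}\mathbf 1\{|y|\le2h\}+\frac4{|y|}\mathbf 1\{2h<|y|\le2\}.
$$

Indeed, a nonzero density at $|y|>2h$ requires $|a|\ge|y|/2$, and the density of $\alpha a$ is at most $2/|a|$. This envelope has integral $2+8\log(1/h)=\Lambda/3$. Convolving it with the law of $\xi'$ preserves the integral and proves the claim.

**Step 3: information.** Let $\bar g_i=\frac18\sum_lg_{i,l}$ and $\bar g=\frac1M\sum_i\bar g_i$. Given $s$, one observation has density

$$
g_s=\frac{\bar g}2+\frac1{2M}\sum_ig_{i,s_i}.
$$

Let $g_s^{(i)}$ be the density in the modified model where $L$ is uniform whenever $I=i$. That model does not depend on $s_i$. We have

$$
g_s^{(i)}\ge\frac{\bar g}2,\qquad g_s-g_s^{(i)}=\frac{g_{i,s_i}-\bar g_i}{2M},\qquad|g_{i,s_i}-\bar g_i|\le\min\{7\bar g_i,g^*\}.
$$

Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$
\sum_i\mathrm{KL}\big(g_s\,\|\,g_s^{(i)}\big)\le\sum_i\int\frac{7\bar g_i\,g^*}{2M^2\,\bar g}\le\frac{4\Lambda}M.
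$$

Put $N=\min\{T,\lceil M^2/(512\Lambda)\rceil\}$. Let $Q_s$ and $Q_s^{(i)}$ be the laws of the learner's randomness and its first $N-1$ observations in the two models. The chain rule, Pinsker's inequality and Jensen's inequality yield

$$
\frac1M\sum_i\mathrm{TV}\big(Q_s,Q_s^{(i)}\big)\le\sqrt{\frac{2(N-1)\Lambda}{M^2}}\le\frac1{16}. \tag{14}
$$

**Step 4: regret.** Fix a round $t\le N$, with probes $A,B$. Under $Q_s^{(i)}$, the quantity $A_{i,s_i}+B_{i,s_i}\in[0,2]$ has mean $1/4$ after averaging over $s_i$. By (14), in the true model,

$$
E[A_{I,L}+B_{I,L}]=\frac18+\frac1{2M}\sum_iE[A_{i,s_i}+B_{i,s_i}]\le\frac18+\frac18+\frac1{16}=\frac5{16}.
$$

On the other hand, $E\,x^s_{I,L}=9/16$. The learner's reward is at most $\alpha(A_{I,L}+B_{I,L})+1/16+b$, and $E\alpha\ge3/4$. Its expected reward is therefore below that of $x^s$ by at least $\frac34\cdot\frac14-\frac1{16}=\frac18$.

Use constant losses after round $N$. The regret averaged over the random losses is at least $N/24$, so some fixed sequence has regret at least $N/24$. ∎

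### S3 Proofs of Lemmas 4.5 and 4.6

**Proof of Lemma 4.5.** The uniform law on $V$ has covariance $\tau^2I$, where $\tau^2=1/(4dT^2)$. Since $U\subset d\,\mathbb B$, every nonzero $\nu$ satisfies

$$
\tau^2I\preceq S_\nu\preceq(d^2+\tau^2)I.
$$

The objective in (5) is thus continuous and tends to $-\infty$ as $|\nu|\to0$, so a maximizer exists. Comparing it with $r_j$ gives

$$
\kappa\log\frac{|\nu_j|}{|r_j|}\ge-d\log(1+d^2/\tau^2)=-\kappa\log2.
$$

Each layer therefore removes at least half of the remaining mass, and $|\nu_0|\le2^{-J}\le1/T$.

For the last claim, define the $(d+1)\times(d+1)$ matrices

$$
\Gamma_u=\frac1{|V|}\sum_{v\in V}\binom1{u+v}\binom1{u+v}^{\!\top},\qquad\Gamma(\nu)=\sum_u\nu(u)\Gamma_u.
$$

Taking Schur complements gives

$$
\det\Gamma(\nu)=|\nu|^{d+1}\det S_\nu,\qquad
|\nu|\operatorname{Tr}\big(\Gamma(\nu)^{-1}\Gamma_u\big)=1+\|u-m_\nu\|^2_{S_\nu^{-1}}+\tau^2\operatorname{Tr}S_\nu^{-1}.
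$$

Hence the derivative of the objective with respect to $\nu(u)$ is

$$
\frac1{|\nu|}\Big(\kappa+d-\|u-m_\nu\|^2_{S_\nu^{-1}}-\tau^2\operatorname{Tr}S_\nu^{-1}\Big).
$$

At a maximizer this is nonnegative whenever $\nu(u)>0$, because $\nu(u)$ may be decreased. So $\|u-m_\nu\|^2_{S_\nu^{-1}}\le\kappa+d$. Also $\|v\|^2_{S_\nu^{-1}}\le\|v\|^2/\tau^2=d$. The triangle inequality completes the proof. ∎

**Proof of Lemma 4.6.** We work in the coordinates given by $\phi_j$, and regard $f$ as a function on $\phi_j(\mathcal X)$. Let $\mathcal Z$ be the support of $Z$. By Lemma 4.5, $\|z\|\le\rho$ on $\mathcal Z$. We have $\rho^2\ge d$, and we take $C_0$ large enough that $\beta\ge8\rho^2$.

*Step 1: feasibility and boundedness.* Let $Z'$ be supported on $\mathcal S_j$, with mean zero and identity covariance. For $x\in2P_j$, the weights $1+\langle Z',x\rangle$ are nonnegative and have mean one, and

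$$
x=E[(1+\langle Z',x\rangle)Z'].
$$

Thus $2P_j\subset\operatorname{conv}\mathcal Z\subset\phi_j(\mathcal X)$, and $q^{(j)}$ is supported in $\mathcal X$.

For $x\in P_j$ we also have $\|x\|^2=E\langle Z',x\rangle^2\le1/4$. If in addition $|\langle z,x\rangle|\le1/2$, then (7) gives

$$
|W(x,z)|\le\tfrac32\big(1+d+\tfrac34\beta\big)+\rho^2+\tfrac12\le2\beta.
$$

This proves the bound on $W_j$.

*Step 2: a Lipschitz minorant.* The ball of radius $1/(2\rho)$ around any point of $P_j$ lies in $2P_j$. Since $0\le f\le1$, subgradients of $f$ at points of $P_j$ exist and have norm at most $2\rho$. Define

$$
F(x)=\sup_{y\in P_j,\ g\in\partial f(y)}\{f(y)+\langle g,x-y\rangle\}-a,\qquad x\in\mathbb R^d.
$$

Then $F$ is convex and $2\rho$-Lipschitz. It equals $f-a$ on $P_j$ and is at most $f-a$ on $\mathcal Z$.

*Step 3: exact identities.* Fix $z\in\mathcal Z$, and let $\psi(x)=(1+\langle z,x\rangle)(z-x)$. Its divergence is $\langle z,z-x\rangle-d(1+\langle z,x\rangle)$. Gaussian integration by parts, valid for Lipschitz $F$ and polynomial $\psi$, gives

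$$
E\langle\nabla F(X),\psi(X)\rangle=E\big[F(X)\big(\beta\langle X,\psi(X)\rangle-\operatorname{div}\psi(X)\big)\big].
$$

Let $D_z(x)=F(z)-F(x)-\langle\nabla F(x),z-x\rangle$, which is defined almost everywhere and lies in $[0,4\rho\|z-x\|]$. Using (7) and $E\langle z,X\rangle=0$, we obtain

$$
\begin{aligned}
E[F(X)W(X,z)]&=E\big[(1+\langle z,X\rangle)\{F(X)+\langle\nabla F(X),z-X\rangle\}\big]\\
&=F(z)-E\big[(1+\langle z,X\rangle)D_z(X)\big].
\end{aligned} \tag{15}
$$

Averaging the first line over $z=Z$, independent of $X$, and using (6) gives

$$
E[F(X)W(X,Z)]=EF(X). \tag{16}
$$

*Step 4: the truncation error.* Let $\mathcal E_z=\{X\in P_j,\ |\langle z,X\rangle|\le1/2\}$. A union bound over at most $3d^2+1$ Gaussian variables, each of variance at most $\rho^2/\beta$, gives

$$
P(\mathcal E_z^c)\le8d^2e^{-\beta/(8\rho^2)}.
$$

For all $x$ we have $|F(x)|\le2\rho(1+\|x\|)$ and $|W(x,z)|\le3\beta\rho^2(1+\|x\|)^3$. Therefore each of

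$$
|F(X)W(X,z)|,\qquad|1+\langle z,X\rangle|\,D_z(X),\qquad|F(X)|+1
$$

is at most $H=6\beta\rho^3(1+\|X\|)^4$. Since $\beta\ge d$, the moment $E(1+\|X\|)^8$ is bounded by a universal constant. By the Cauchy–Schwarz inequality,

$$
E[H\mathbf 1_{\mathcal E_z^c}]\le C\beta\rho^5e^{-\beta/(16\rho^2)}=CC_0\,\rho^7\log(\rho T)\,(\rho T)^{-C_0/16}\le\frac1{2T}. \tag{17}
$$

The last inequality holds for a sufficiently large universal $C_0$, because $\rho T\ge2$.

*Step 5: conclusion.* Put $\sigma(z)=E[F(X)W(X,z)\mathbf 1_{\mathcal E_z}]$. By (8), $s_j(u)$ is the average of $\sigma(\phi_j(u+v))$ over $v\in V$.

On $\mathcal E_z$, the product $(1+\langle z,X\rangle)D_z(X)$ is nonnegative. Hence (15) and two applications of (17) give

$$
\sigma(z)\le F(z)+\frac1T\le f(z)-a+\frac1T.
$$

Averaging over $v$ proves (10).

The left side of (11) equals $E\sigma(Z)$. By (16) and (17), it is at least $EF(X)-1/(2T)$. Let $\mu=E[F(X)\mid X\in P_j]=q^{(j)}(f)-a$, which lies in $[-1,1]$. Then (17) gives

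$$
EF(X)-\mu=E\big[(F(X)-\mu)\mathbf 1\{X\notin P_j\}\big]\ge-\frac1{2T}.
$$

This proves (11). ∎

### S4 Proofs of Theorem 4.7 and Proposition 4.8

We use the standard inequality for exponential weights on a finite set $U$. If $\eta|\widehat\ell_t|\le1$ for all $t$, then for every $u\in U$,

$$
\sum_t\big(p_t(\widehat\ell_t)-\widehat\ell_t(u)\big)\le\frac{\log|U|}\eta+\eta\sum_tp_t(\widehat\ell_t^{\,2}). \tag{18}
$$

It follows by applying $e^{-x}\le1-x+x^2$ to the ratio of successive normalizing constants.

**Proof of Theorem 4.7.** By Lemma 4.6, $|\widehat\ell_t|\le4J\beta+1\le1/\eta$, so (18) applies. Fix a round, and apply Lemma 4.6 with $f=f_t$ and $a=q_t(f_t)$. Given the past, $A_t$ is independent of $(\omega_t,j_t,B_t)$. Hence

$$
E_t\widehat\ell_t(u)=\sum_{j=1}^J\frac{\nu_j(u)}{p_t(u)}s_j(u)-\frac{\nu_0(u)}{p_t(u)}.
$$

The fractions $\nu_j(u)/p_t(u)$, $0\le j\le J$, sum to one, and $f_t^V(u)-a\ge-1$. So (10) gives

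$$
E_t\widehat\ell_t(u)\le f_t^V(u)-q_t(f_t)+\frac1T. \tag{19}
$$

By the definition of $q_t$,

$$
\sum_{j=1}^J|\nu_j|\big(q^{(j)}(f_t)-a\big)=|\nu_0|\big(a-q^{(1)}(f_t)\big)\ge-|\nu_0|.
$$

Together with (11) and $|\nu_0|\le1/T$, this gives

$$
E_t\,p_t(\widehat\ell_t)\ge-\frac3T. \tag{20}
$$

For the second moment, use $(x+y)^2\le2x^2+2y^2$, the bound $|W_j|\le2\beta$, and $\sum_u\nu_j(u)^2/p_t(u)\le|\nu_j|$. With $Y_j\sim q^{(j)}$ independent of $A_t$,

$$
E_t\,p_t(\widehat\ell_t^{\,2})\le16J\beta^2\sum_{j=1}^J|\nu_j|\,E_t\big(f_t(Y_j)-f_t(A_t)\big)^2+2|\nu_0|\le16J\beta^2G_t+\frac2T. \tag{21}
$$

The last step holds because contrasts are at most one in absolute value and $\sum_{j\ge1}|\nu_j|q^{(j)}\le q_t$ as measures.

Take expectations in (18) and insert (19)–(21). Since $\eta=1/(64J\beta^2)$,

$$
E\sum_t\big(q_t(f_t)-f_t^V(u)\big)\le64J\beta^2\log|U|+\frac14E\sum_tG_t+5.
$$

Given $x\in\mathcal X$, choose $u\in U$ within distance $1/(2T)$ of $(1-1/T)x$. Each point $u+v$ then has the form $(1-1/T)x+y/T$ with $y\in\mathbb B\subset\mathcal X$. By convexity, $f_t^V(u)\le f_t(x)+1/T$. Adding (1) proves the first bound of the theorem. The second follows from $J\le C\log T$ and $\beta\le Cd\log^2(dT)$. ∎

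**Proof of Proposition 4.8.** Run exponential weights on $U=[n]$ with $\eta=1/(8n)$ and $q_t=p_t$. When $\omega_t=1$, draw $B_t$ uniformly from $[n]$, independently of $A_t$. Set

$$
\widehat\ell_t(i)=2n\omega_t\mathbf 1\{B_t=i\}\big(f_t(B_t)-f_t(A_t)\big).
$$

Then $|\widehat\ell_t|\le2n$ and $E_t\widehat\ell_t(i)=f_t(i)-q_t(f_t)$, so $E_t\,p_t(\widehat\ell_t)=0$. Moreover,

$$
E_t\,p_t(\widehat\ell_t^{\,2})=2n\sum_ip_t(i)\,E_t\big(f_t(i)-f_t(A_t)\big)^2\le2nG_t.
$$

The claim follows from (18) and (1). ∎

### S5 Proof of Theorem 4.9

Let $\varepsilon=\sqrt{n/(108k^2T)}\le1/2$ and $\gamma=\varepsilon/24$. In each round, arm $l$ has reward $b_l/2+\gamma u_l$, and its loss is one minus its reward. Rounds are independent.

Under the law $P_0$, the variables $u_l$ are independent and uniform on $[0,1]$. With probability $1-\varepsilon$, all $b_l$ equal one common fair bit. Otherwise the round is *exceptional*, and all $b_l$ are zero.

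For $i\in[n]$, the law $P_i$ differs from $P_0$ only in exceptional rounds. In those rounds $b_i=1$, and $u_i$ has density $ku^{k-1}$ on $[0,1]$. Ties have probability zero under all these laws.

If arm $i$ is not probed, the feedback has the same law under $P_0$ and $P_i$. Suppose instead that $i$ is among $j\le k$ distinct probed arms. Let $Q_0$ and $Q_1$ be the feedback laws when all $b_l$ equal $0$ and $1$, respectively, with uniform $u_l$. These two laws have disjoint supports. Let $Q'$ be the feedback law in an exceptional round under $P_i$.

The outcome "arm $i$ wins with $u_i=u$" has density $u^{j-1}$ under $Q_1$ and density $ku^{k-1}$ under $Q'$. Hence $Q'\le kQ_1$. The feedback laws under $P_0$ and $P_i$ are

$$
\tfrac{1-\varepsilon}2(Q_0+Q_1)+\varepsilon Q_0\qquad\text{and}\qquad\tfrac{1-\varepsilon}2(Q_0+Q_1)+\varepsilon Q'.
$$

The second is at least $(Q_0+Q_1)/4$. The $\chi^2$ divergence of the first from the second, and hence the Kullback–Leibler divergence, is therefore at most $4\varepsilon^2(1+k)\le6k\varepsilon^2$.

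Let $N_i$ be the number of rounds in which arm $i$ is probed, so that $\sum_iN_i\le kT$. By the chain rule, the divergence between the laws of the whole interaction under $P_0$ and $P_i$ is at most $6k\varepsilon^2E_{P_0}N_i$. Pinsker's and Jensen's inequalities give

$$
\frac1n\sum_iE_{P_i}N_i\le\frac{kT}n+T\sqrt{\frac{3k^2\varepsilon^2T}n}\le\frac{2T}3+\frac T6.
$$

So for some $i$, the learner omits arm $i$ in at least $T/6$ rounds in expectation under $P_i$. Through the terms $b_l/2$, each such round costs $\varepsilon/2$ in expectation relative to arm $i$, and every other round costs zero. The terms $\gamma u_l$ change the comparison by at most $\gamma$ per round. The expected regret is thus at least

$$
\frac{\varepsilon T}{12}-\gamma T=\frac{\varepsilon T}{24}\ge\frac{\sqrt{nT}}{250\,k}.
$$

Some realization of the losses without ties has at least this regret. ∎
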